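# Sharp Bounds for Explicit Incremental and Decremental PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the total time needed to explicitly maintain an approximate PageRank vector of a directed graph with $n$ vertices and at most $m$ edges. Edges are either only inserted or only deleted, and the jump probability $\epsilon$ is a constant. Jayaram, Łącki, Mitrović, Onak and Sankowski (ICALP 2024) showed that $L_1$ error $\alpha$ costs $(1/\alpha)^{\Theta(\log\log n)}$ amortized time against an oblivious adversary, and that constant multiplicative error costs $\Omega(n^{2-\delta})$ total time. We sharpen both results, using algorithms that work against an adaptive adversary.

For constant $L_1$ error with $(1-\epsilon)^{k+2}<\alpha<(1-\epsilon)^{k+1}$, where $k\ge1$ is an integer and $m\ge 4n$, the optimal total time is $\Theta(m+n\log(m/n)\log^{k-1}n)$.

For constant multiplicative error, we give an algorithm with total time $\tilde O(m+n^{2-\lambda/\ln\ln n})$, where $\lambda=\ln\frac1{1-\epsilon}$, and prove that the constant $\lambda$ is optimal. We also determine the polynomial exponent of this problem for every constant bound on the out-degree.

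## 1 Introduction

PageRank [BP98] is the stationary distribution $\pi$ of a walk on a directed graph that jumps to a uniformly random vertex with probability $\epsilon$, and otherwise follows a random out-edge. Since networks change, one wants to keep an estimate $\tilde\pi$ up to date under edge updates. We study *explicit* maintenance, in which the whole of $\tilde\pi$ is stored in an array after every update.

An update sequence is *incremental* if it has only insertions and *decremental* if it has only deletions. We call both kinds *monotone*. The estimate has *additive error* $\alpha$ if $\|\tilde\pi-\pi\|_1\le\alpha$. It has *multiplicative error* $\alpha$ if $|\tilde\pi(v)-\pi(v)|\le\alpha\pi(v)$ for all $v$. An *oblivious* adversary fixes the updates in advance, while an *adaptive* one may look at earlier estimates.

Bahmani, Chowdhury and Goel [BCG10] maintained random walks efficiently under randomly ordered updates, and asked about adversarial orders. Jayaram et al. [JŁM+24] gave the best bounds we know of for that case. For additive error, their algorithm takes total time $O(m)+n(1/\alpha)^{O(\log\log n)}$ against an oblivious adversary. They proved a lower bound of $n(1/\alpha)^{\Omega(\log\log n)}$ when $1/\alpha=n^{o(1/\log\log n)}$. For constant multiplicative error, they proved a lower bound of $\Omega(n^{2-\delta})$ for every $\delta>0$.

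Several questions remained. The additive bounds match only up to a constant factor in the exponent, and the algorithm needs an oblivious adversary. The multiplicative lower bound came without a matching algorithm, and it says nothing about dense graphs. Jayaram et al. also asked whether restricted graph classes escape their lower bounds. We address all of these questions.

### 1.1 Our contributions

Throughout, $\epsilon\in(0,1)$ is a constant, $\rho=1-\epsilon$ and $\lambda=\ln(1/\rho)$. Graphs have $n$ vertices and at most $m$ edges. Self-loops are allowed and parallel edges are not. The notation $\tilde O$ hides factors polynomial in $\log n$ and $1/\alpha$. **Every theorem concerns explicit maintenance, and holds in both the incremental and the decremental setting.** Our randomized algorithms meet their accuracy and time bounds with high probability against an adaptive adversary. Our lower bounds are unconditional and use oblivious sequences.

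#### 1.1.1 Additive Approximation

For constant error, we determine the complexity up to a constant factor.

**Theorem 1.1.** *Fix an integer $k\ge1$ and a constant $\alpha$ with $\rho^{k+2}<\alpha<\rho^{k+1}$. For $4n\le m\le n^2$, the optimal total time for maintaining additive error $\alpha$ is*
$$\Theta\big(m+n\log(m/n)\log^{k-1}n\big).$$
*The upper bound is attained by a randomized algorithm. A deterministic algorithm takes time $O(m\log(m/n)\log^{k-1}n)$, which is optimal when $m=O(n)$.*

For example, with $\epsilon=0.15$, $\alpha=0.1$ and $m=4n$, the answer is $\Theta(n\log^{12}n)$. When $\alpha$ is exactly a power of $\rho$, the two neighboring cases leave a gap of at most a factor $O(\log n)$, which we do not close.

For vanishing error, we find the constant hidden in the exponent of [JŁM+24]. The range of $\alpha$ extends to the point where the lower bound becomes $n^{2-o(1)}$.

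**Theorem 1.2.** *Let $\alpha=\alpha(n)\to0$ with $\alpha\ge n^{-\lambda/\ln\ln n}$, and put $T=(1/\alpha)^{(\ln\ln n)/\lambda}$. Additive error $\alpha$ can be maintained in randomized total time $O(m)+nT^{1+o(1)}$ and in deterministic total time $mT^{1+o(1)}$. It requires time $nT^{1-o(1)}$, even when $m=O(n)$.*

#### 1.1.2 Multiplicative Approximation

Quadratic total time turns out to be avoidable by more than a polylogarithmic factor. Call $\tilde\pi$ a *factor-$c$ approximation* if $\pi(v)/c\le\tilde\pi(v)\le c\,\pi(v)$ for all $v$.

**Theorem 1.3.** *For $\alpha\in[1/n,1)$, a randomized algorithm maintains multiplicative error $\alpha$ in total time*
$$\tilde O\big(m+n^{2-\lambda/\ln\ln n}\big).$$
*For every constant $c>1$, maintaining a factor-$c$ approximation requires time $n^{2-(\lambda+o(1))/\ln\ln n}$, even when $m=O(n)$.*

Thus, for constant $\alpha$, the time per edge is polylogarithmic once the graph has $n^{2-\lambda/\ln\ln n}$ edges, in any update order.

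Bounded out-degree gives a polynomial saving, which we determine. For an integer $\Delta\ge2$ and a real $q>1$, let $q'=q/(q-1)$ and
$$\Psi(q)=\sum_{l=1}^{\Delta}\big(l^{q'}-(l-1)^{q'}\big)^{1-q},\qquad q^*=\inf\{q>1:\rho^q\Psi(q)\le1\},\qquad \beta=\frac{\ln\Delta}{\ln\Delta+\lambda}.$$
The value $q^*$ is finite because $\Psi(q)\le\Delta$.

**Theorem 1.4.** *Fix $\Delta\ge2$ and let $\nu=1+\beta(1-1/q^*)$. On graphs of out-degree at most $\Delta$, a deterministic algorithm maintains multiplicative error $\alpha\in(0,1)$ in total time $\tilde O(n^\nu)$. For all constants $c>1$ and $\delta>0$, a factor-$c$ approximation requires time $\Omega(n^{\nu-\delta})$ on these graphs.*

For $\Delta=2$ and $\epsilon=0.15$, this gives $\nu\approx1.37$.

### 1.2 Related Work

Our first hard instance adapts the tree of [JŁM+24], in which edge multiplicities grow geometrically and the leaves feed two stars alternately. Walk truncation and the harmonic-sum argument behind Lemma 2.1 also come from that paper. Earlier, Lofgren [Lof14] proved a polynomial lower bound for the particular algorithm of [BCG10]. Batch recomputation for $L_1$ error was described in a talk by Łącki [Łąc23]. Our lazy propagation is in the spirit of push algorithms [ACL06, ZLG16].

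Haeupler and Paramonov [HP26] maintain random walks against an adaptive adversary by grouping resampling times. Their PageRank guarantee is one-sided: an estimate exceeds the vertex's largest past PageRank by at most a logarithmic factor. We obtain two-sided estimates of the current value by combining the logarithmic method [BS80] with an argument modeled on sketch switching [BJWY20]. Other recent work treats undirected graphs under degree-normalized error [BHJ+26], and rapidly mixing graphs with nearly uniform stationary distribution [PSYZ26].

### 1.3 Organization of the Paper

Section 2 fixes notation and bounds the peak probabilities of walks. Section 3 contains all the lower bounds. Sections 4, 5 and 6 give the algorithms for additive error, multiplicative error and bounded out-degree, respectively.

## 2 Preliminaries

Let $G_0,G_1,\dots$ be a monotone sequence in which every vertex always has an out-edge. Let $P_t$ be the transition matrix of the simple random walk on $G_t$. Vectors are rows. Put $x_t^i=\frac1n\mathbf 1P_t^i$. Then
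$$\pi_t=\epsilon\sum_{i\ge0}\rho^ix^i_t,\qquad\text{and so}\qquad \pi_t(v)\ge\epsilon/n. \tag{1}$$
A *stopped walk* halts with probability $\epsilon$ before each step. By (1), $\pi_t$ is the distribution of its endpoint when its start is uniform. A *sink* is a vertex whose only out-edge is a self-loop.

Running times include initialization, and each update takes at least unit time. Real arithmetic and sampling from uniform and geometric distributions have unit cost. A deletion comes with a pointer to its edge, so adjacency arrays support updates and random neighbor queries in constant amortized time.

Let $D_u$ be the largest out-degree that $u$ ever has. By monotonicity, we can give its out-edges *ranks* $1,\dots,D_u$ so that the edges present at any time form a prefix. A walk at $u$ takes the edge of rank $l$ with probability at most $1/l$. Define
$$\phi_{s,t}(u)=\frac{|\deg_t(u)-\deg_s(u)|}{\max\{\deg_t(u),\deg_s(u)\}}\in[0,1].$$
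This is at most the sum of the reciprocal ranks of the out-edges of $u$ updated between times $s$ and $t$. Hence, for any times $t_0<t_1<\cdots$,
$$\|P_t(u,\cdot)-P_s(u,\cdot)\|_1=2\phi_{s,t}(u),\qquad \sum_j\phi_{t_{j-1},t_j}(u)\le1+\ln D_u. \tag{2}$$

All our upper bounds are charged to the *peaks* $\bar x^i(v)=\max_tx_t^i(v)$ and $\bar\pi(v)=\max_t\pi_t(v)$. Write
$$\Lambda=\|\bar\pi\|_1,\qquad h=1+\ln(m/n),\qquad H=1+\ln n.$$
Since $m\le n^2$, we have $h\le H$.

**Lemma 2.1.** *For every $i\ge0$,*
$$\|\bar x^{i+1}\|_1\le\sum_u\bar x^i(u)(1+\ln D_u)\le hH^i.$$
*Moreover, $\Lambda=O(n^{1-\lambda/\ln\ln n}\log n)$.*

*Proof.* We have $\bar x^{i+1}(v)\le\sum_{uv}\bar x^i(u)/\operatorname{rank}(uv)$, where the sum is over the edges entering $v$ in the largest graph. Summing over $v$ gives the first inequality. The second follows from concavity of the logarithm when $i=0$, and then by induction from $D_u\le n$.

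Since $\|\bar x^i\|_1\le n$, the terms of (1) with $i>(\ln n)/\lambda$ contribute $O(1)$ to $\Lambda$. Therefore
$$\Lambda=O(\log n)\cdot\max_i\rho^i\|\bar x^i\|_1. \tag{3}$$
Let $\kappa=\lambda/\ln H$, which is at most 1 for large $n$. Then
$$\rho^i\|\bar x^i\|_1\le\rho^i\min\{H^i,n\}\le(\rho H^\kappa)^in^{1-\kappa}=n^{1-\kappa}.$$
Finally, $\ln H\le\ln\ln n+1/\ln n$ gives $n^{-\kappa}=O(n^{-\lambda/\ln\ln n})$. ∎

## 3 Lower Bounds

We construct insertion sequences on which every correct sequence of estimates changes many entries. Reversing time gives the decremental bounds. We take $n$ large and pad each graph to $n$ vertices with isolated sinks.

**The Graph.** The parameters are integers $p\ge2$, $b_1,\dots,b_k\ge1$ and $r\ge p^{\max_i b_i}$. Take an ordered tree of depth $k$ in which each node at depth $i-1$ has $b_i$ children, numbered from 0. It has $F=b_1\cdots b_k$ leaves.

Each non-root node is represented by a *cluster* of $r$ vertices labeled by $\mathbb Z_r$. The root is represented by a cluster $R$ in which all labels occur equally often. Clusters are disjoint, except that several leaves may share one. The out-edges of leaf clusters are specified later.

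*Bundle $j$* of an internal node joins each of its vertices, with label $a$ say, to the vertices of child $j$ with labels $a+l$ for $p^j\le l<2p^j$. These ranges of $l$ are disjoint subsets of $[1,r)$, so no parallel edges arise, even when children share a cluster. Outside $R$, the clusters have at most $kFr$ vertices and are the tails of at most $kFr^2$ bundle edges.

**Update Sequence.** Number the leaves $1,\dots,F$ from left to right. At *checkpoint* 1, each internal node has only bundle 0. To reach checkpoint $i+1$, insert the bundle that leads from the lowest common ancestor of leaves $i$ and $i+1$ towards leaf $i+1$.

**Lemma 3.1.** *At checkpoint $i$, a $k$-step random walk from any vertex of $R$ ends in the cluster of leaf $i$ with probability at least $1-k/p$.*

*Proof.* Each proper ancestor of leaf $i$ has exactly the bundles $0,\dots,j$, where bundle $j$ leads towards the leaf. The walk takes that bundle with probability $p^j/(1+p+\dots+p^j)\ge1-1/p$. ∎

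**Deep parameters.** Two of the proofs use
$$p=\lceil4\ln n\rceil,\quad r=\lceil n^{1/(\ln\ln n)^2}\rceil,\quad b_1=1,\quad b_2=\dots=b_k=b:=\lfloor\log_pr\rfloor,\quad |R|=r\lfloor n/(2r)\rfloor.$$
Here $\ln b=(1-o(1))\ln\ln n$. Let $k^*$ be the largest integer with $b^{k^*-1}\le n/r^3$. Then
$$k^*=(1+o(1))\frac{\ln n}{\ln\ln n},\qquad b^{k^*-1}\ge\frac n{br^3}=n^{1-o(1/\ln\ln n)}. \tag{4}$$
For every $k\le k^*$, we have $k/p\le1/4$ and $kFr^2=o(n)$.

### 3.1 Lower Bounds for Additive Approximation

Use only two leaf clusters $C_0,C_1$, and assign leaf $i$ to $C_{i\bmod2}$. Let $s$ be a multiple of $r$. Each vertex of $C_j$ has edges to $s/r$ sinks of its own. Let $S_j$ be the set of the $s$ sinks attached to $C_j$.

**Lemma 3.2.** *Suppose that $\mu:=\frac{|R|}n(1-2k/p)\rho^{k+1}-kr/n>\alpha$. Then maintaining additive error $\alpha$ requires at least $2s(F-1)(1-\alpha/\mu)$ changes of entries.*

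*Proof.* Compare two consecutive checkpoints. A stopped walk from $R$ ends in $S_j$ exactly when it makes at least $k+1$ steps and is in $C_j$ after $k$ steps. By Lemma 3.1, this probability changes by at least $(1-2k/p)\rho^{k+1}$, for both values of $j$. At most $kr$ vertices outside $R$ can reach the new bundle, and walks from the others are unaffected. So $\pi(S_j)$ changes by at least $\mu$.

Shifting all labels is an automorphism, and so is permuting the sinks of one vertex. Thus $\pi$ is constant on each $S_j$, and all $2s$ entries in $S_0\cup S_1$ change by at least $\mu/s$. If the two estimates agree on $a$ of these entries, the triangle inequality gives $a\mu/s\le2\alpha$. Hence at least $2s(1-\alpha/\mu)$ entries of the estimate change. ∎

*Proof of the lower bound in Theorem 1.1.* Choose a constant $\zeta\in(0,1/6)$ with $(1-3\zeta)(1-2\zeta)\rho^{k+1}>\alpha$. Set
$$p=\lceil k/\zeta\rceil,\quad r=\lfloor n^{1/3}\rfloor,\quad |R|=r\lfloor(1-3\zeta)n/r\rfloor,\quad s=r\lfloor\zeta n/r\rfloor,$$
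$$b_2=\dots=b_k=\lfloor\log_pr\rfloor,\qquad b_1=\min\{\lfloor\log_pr\rfloor,\ 1+\lfloor\log_p(m/(4n))\rfloor\}.$$
Then $F=\Theta(\log(m/n)\log^{k-1}n)$, and the construction has at most $(1-\zeta+o(1))n$ vertices before padding. At most $2p^{b_1-1}n\le m/2$ edges leave $R$. There are at most $n+o(n)\le m/2$ other edges.

By the choice of $\zeta$, the factor $1-\alpha/\mu$ is bounded below by a positive constant. Lemma 3.2 gives a lower bound of $\Omega(n(F-1))$. Any sequence of $m-n$ updates gives $\Omega(m)$. The larger of the two is $\Omega(m+nF)$. ∎

*Proof of the lower bound in Theorem 1.2.* Use the deep parameters, $s=r\lfloor n/(8r)\rfloor$, and the largest $k\le k^*$ with $\rho^{k+1}\ge10\alpha$. The graph has $O(n)$ edges. By (4) and the assumptions on $\alpha$, we have $k=(1-o(1))\ln(1/\alpha)/\lambda$. Hence $F-1=T^{1-o(1)}$.

Since $\rho^{k+1}=n^{-o(1)}$ and $kr=n^{o(1)}$, we get $\mu\ge\rho^{k+1}/5\ge2\alpha$. Lemma 3.2 gives $s(F-1)=nT^{1-o(1)}$ changes. ∎

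### 3.2 Lower Bound for Multiplicative Approximation

Two fixed sets of sinks would collect the mass of the entire tree, which can hide the changes we want to force. Instead, we keep many sets of sinks and always use the lightest one.

**Lemma 3.3.** *Consider an insertion sequence on at most $3n/4$ vertices with checkpoints $1,\dots,F$, a set $R$ of at least $n/3$ vertices, and disjoint sets $C_1,\dots,C_F$ of vertices that remain sinks throughout. Suppose that at checkpoint $i$, a stopped walk from any vertex of $R$ reaches $C_i$ with probability at least $\mu$. Let $s=a^\ell\le n/8$ for integers $a\ge2$ and $\ell\ge0$, and suppose that*
$$\mu\rho^{\ell+1}/s\ge100c^2/n.$$
*Then the sequence extends to an $n$-vertex insertion sequence on which a factor-$c$ approximation requires $Fs$ changes. The extension adds $O(n)$ edges, whose tails have out-degree at most $a$.*

*Proof.* Add $\lfloor n/(8s)\rfloor$ complete $a$-ary out-trees of height $\ell$, whose leaves are sinks. Together they have at most $n/4$ vertices and at least $n/16$ leaves. Edges will enter these trees only at their roots, so all leaves of one tree have equal PageRank.

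At checkpoint $i$, some tree has leaves of PageRank at most $16/n$. Their estimates are at most $16c/n$. Insert an edge from each vertex of $C_i$ to the root of this tree. Each of its leaves now has PageRank at least
$$\frac13\cdot\mu\cdot\frac\rho2\cdot\frac{\rho^\ell}s>\frac{16c^2}n,$$
so all $s$ estimates must change. The new edges leave former sinks, so they do not affect the probability of reaching any later $C_j$. ∎

*Proof of the lower bound in Theorem 1.3.* Use the deep parameters with $k=k^*$, and give each leaf its own cluster of sinks. By Lemma 3.1, we may apply Lemma 3.3 with $\mu=\frac34\rho^{k^*}$, $\ell=1$ and $s=a=\lfloor\mu\rho^2n/(100c^2)\rfloor$. The graph has $O(n)$ edges. By (4), $Fs=n^{2-(\lambda+o(1))/\ln\ln n}$. ∎

### 3.3 Lower Bound for Bounded Out-Degree

To reach the exponent $\nu$, we let older children help route mass as well as the newest one. Fix $q$ with $1<q<q^*$, so that $\rho^q\Psi>1$, where $\Psi=\Psi(q)$. Let $g_l=l^{q'}-(l-1)^{q'}$, which increases with $l$.

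A *gadget* is a sequence of finite graphs $\Gamma_1\subseteq\dots\subseteq\Gamma_N$ on one vertex set, with an entry vertex and $N$ exits. Exits have no out-edges. All other out-degrees lie in $[1,\Delta]$. The gadget *meets the demand* $a\in\mathbb R_{\ge0}^N$ if, for each $j$, a stopped walk from the entry in $\Gamma_j$ reaches exit $j$ with probability at least $a_j$.

**Lemma 3.4.** *There is $c_0>0$, independent of $N$, such that every demand with $\|a\|_q\le c_0$ is met by some gadget.*

*Proof.* **Splitting a demand.** We first show how a vertex passes a demand $a$ to $\Delta$ children. Put $\omega_d=d^{q'}(g_d^{-q}-g_{d+1}^{-q})$ for $d<\Delta$, and $\omega_\Delta=\Delta^{q'}g_\Delta^{-q}$. These numbers are positive. Summation by parts gives $\sum_d\omega_d=\sum_dg_d^{1-q}=\Psi$.

Partition $\{1,\dots,N\}$ greedily into consecutive, possibly empty, intervals $I_1,\dots,I_\Delta$. For $d<\Delta$, end $I_d$ at the first index where its sum of $a_j^q$ exceeds the quota $\omega_d\|a\|_q^q/\Psi$, and call that index *exceptional*. If there is no such index, or if $d=\Delta$, then $I_d$ takes all remaining indices. There are at most $\Delta-1$ exceptional indices. Without them, every interval is within its quota.

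At stages $j\in I_d$, the vertex has edges to its first $d$ children. Give child $l$ the demand
$$a^{(l)}_j=a_j\,g_l\,d^{1-q'}/\rho\qquad\text{for non-exceptional } j\in I_d \text{ with } d\ge l,$$
and zero elsewhere. If the children meet their demands at a non-exceptional stage $j$, so does the parent, because $\frac\rho d\sum_{l\le d}a_j^{(l)}=a_j$. Also, $q(1-q')=-q'$, so a telescoping sum gives
$$\|a^{(l)}\|_q^q\le\frac{\|a\|_q^q}{\rho^q\Psi}\;g_l^q\sum_{d\ge l}\omega_dd^{-q'}=\frac{\|a\|_q^q}{\rho^q\Psi}. \tag{5}$$

**Induction.** Choose an integer $K$ with $(\rho^q\Psi)^{K/q}\ge2/\rho$, and set $c_0=(\rho/2)^{\Delta^K+1}$. We use induction on the size of the support of $a$. If $a=0$, let the entry be a sink.

Otherwise, split the demand $2a/\rho$ recursively down a $\Delta$-ary tree of height $K$. Let $X$ consist of all indices that become exceptional, together with one index from the support of $a$. Then $|X|\le\Delta^K$. Set the coordinates in $X$ to zero in all leaf demands. These demands have smaller support than $a$, and norm at most $c_0$ by (5). Replace each leaf by a gadget that meets its demand, with all these gadgets sharing the same exits.

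Create an entry with two out-edges. The first goes to the root of the tree, and it delivers probability at least $a_j$ at every stage $j\notin X$. The second goes to the start of a path with one vertex for each $j\in X$, and that vertex also has an edge to exit $j$. It delivers at least $c_0\ge a_j$ for every $j\in X$. ∎

*Proof of the lower bound in Theorem 1.4.* If $q^*=1$, then $\nu=1$ and the bound is trivial. Otherwise, fix $q\in(1,q^*)$ and $0<\zeta<1-1/q$. Choose a constant $N\ge2$ with $N^{-\zeta}\le c_0$. By Lemma 3.4, a gadget of constant size meets the demand $a_j=N^{-1/q-\zeta}$.

Arrange copies of it in an $N$-ary tree with $k$ levels, identifying each exit with the entry of the copy below. Make the $F=N^k$ final exits sinks. Take the largest $k$ for which this uses at most $n/4$ vertices, so that $F=\Theta(n)$. Add a set $R$ of $\lfloor n/2\rfloor$ vertices that point to the top entry.

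Visit the final exits $(j_1,\dots,j_k)$ in lexicographic order, each time advancing the $i$-th copy on the path to stage $j_i$. This needs only insertions. Lemma 3.3 applies with $\mu=\rho F^{-1/q-\zeta}$, $a=\Delta$, and the largest $\ell$ satisfying $(\Delta/\rho)^\ell\le\mu\rho n/(100c^2)$. Since $(\Delta/\rho)^\beta=\Delta$, we have $s=\Theta((\mu n)^\beta)$. Thus
$$Fs=\Omega\big(n^{1+\beta(1-1/q-\zeta)}\big).$$
Taking $q$ close to $q^*$ and $\zeta$ small completes the proof. ∎

## 4 Optimal Additive Approximation Algorithm

The algorithm recomputes the first $k$ steps of the walk in phases. It then maintains step $k+1$ at a cost charged to the updates, which saves a logarithmic factor.

**Lemma 4.1.** *Let $1\le k\le n$ and $\gamma\in(0,1)$. On monotone sequences one can maintain:*

1. *additive error $\rho^{k+1}+\gamma$ in randomized time $O(m+nhH^{k-1}k^4/\gamma^3)$;*
2. *additive error $\rho^{k+2}+\gamma$ in randomized time $O(mk/\gamma+nhH^{k-1}k^4/\gamma^3)$;*
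3. *additive error $\rho^{k+2}+\gamma$ in deterministic time $O(mhH^{k-1}k^2/\gamma)$.*

*Proof.* Let $\tau=\gamma/(10k)$ and $N=\lceil8n/\tau^2\rceil$.

**Starting a phase.** When a phase starts at time $s$, sample $N$ fresh independent walks of $k+1$ steps in $G_s$, from uniformly random vertices. For $i\le k$, let $\hat x^i$ be their empirical distribution after $i$ steps. For a vertex set $U$, let $\hat z_U(v)$ be the fraction of walks that are in $U$ after $k$ steps and at $v$ after $k+1$ steps.

For any one of these vectors and any vertex set $S$, Hoeffding's inequality shows that the mass on $S$ deviates from its mean by more than $\tau/2$ with probability at most $2e^{-4n}$. There are at most $(k+2)4^n$ such events. So, with probability $1-e^{-\Omega(n)}$,
$$\|\hat x^i-x^i_s\|_1\le\tau\ \text{ for all } i\le k,\qquad \Big\|\hat z_U-\sum_{u\in U}x_s^k(u)P_s(u,\cdot)\Big\|_1\le\tau\ \text{ for all } U. \tag{6}$$
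By a union bound, (6) holds in every phase with high probability. The rest of the proof is deterministic, so adaptivity plays no role in it.

**Ending a phase.** Maintain $E_t=\langle\sum_{i<k}\hat x^i,\phi_{s,t}\rangle$, in constant time per update. Start a new phase at time $t$ as soon as $E_t>2k\tau$.

By (6), $E_t$ is within $k\tau$ of $E_t^*=\sum_{i<k}\langle x_s^i,\phi_{s,t}\rangle$. Hence every completed phase ends with $E_t^*>k\tau$. By (2) and Lemma 2.1, these final values sum to at most $\sum_{i<k}hH^i\le khH^{k-1}$. There are therefore $O(hH^{k-1}/\tau)$ phases, and starting one costs $O(Nk)$.

**The first $k$ steps.** During a phase, $E^*_t\le3k\tau$. For $j\le k$, the identity
$$x^j_t-x_s^j=\sum_{i<j}x_s^i(P_t-P_s)P_t^{j-1-i}$$
and (2) give $\|x_t^j-x_s^j\|_1\le6k\tau$. Thus $\|x_t^j-\hat x^j\|_1\le\gamma$. By (1), the vector $\epsilon\sum_{i\le k}\rho^i\hat x^i$ has additive error at most $\gamma+\rho^{k+1}$. This proves part 1.

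**One more step.** Maintain a vector $z$ as a sum of contributions, one for each vertex. At the start of a phase, $u$ contributes $\hat z_{\{u\}}$ and has timestamp $s_u=s$. Whenever $\phi_{s_u,t}(u)>\tau$, replace its contribution by $\hat x^k(u)P_t(u,\cdot)$ and set $s_u=t$.

Removing sampled contributions costs $O(N)$ per phase. The rest of a replacement costs $O(\max\{\deg_{s_u}(u),\deg_t(u)\})$, where $s_u$ is the old timestamp. This is $O(1/\tau)$ for each update at $u$ since that timestamp, and $O(m/\tau)$ overall.

Apply (6) with $U$ the set of vertices not yet replaced. It shows that $z$ is within $2\tau$ of $\sum_ux_s^k(u)P_{s_u}(u,\cdot)$ in $L_1$. That vector is within $2\tau$ of $x_s^kP_t$, which is within $6k\tau$ of $x_t^{k+1}$. So $\|z-x_t^{k+1}\|_1\le\gamma$. Adding $\epsilon\rho^{k+1}z$ to the output proves part 2.

For part 3, replace all sampled vectors by their expectations. These can be computed exactly in time $O(mk)$ per phase. ∎

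The upper bounds of Theorem 1.1 are parts 2 and 3 with $\gamma=\alpha-\rho^{k+2}$. For Theorem 1.2, use parts 1 and 3 with $\gamma=\alpha/2$ and $k=\lceil\ln(2/\alpha)/\lambda\rceil$. In that case $H^kk^4/\gamma^3=T^{1+o(1)}$.

## 5 Near-Optimal Multiplicative Approximation Algorithm

We give an algorithm with total time $\tilde O(m+n\Lambda)$. By Lemma 2.1, this proves the upper bound of Theorem 1.3.

### 5.1 Lazy Power Iteration

Let $L=\lceil\ln(4n/(\alpha\epsilon))/\lambda\rceil$, $\gamma=\alpha/(12L)$ and $\eta=\gamma\epsilon/6$. We store vectors $y^0,\dots,y^L$, with $y^0=\frac\epsilon n\mathbf 1$, and output $y^L$. For $i\ge1$, define
$$f^i=\tfrac\epsilon n\mathbf 1+\rho\,y^{i-1}P.$$
Suppose for now that we can maintain vectors $\hat f^i\ge\frac\epsilon n\mathbf 1$ with
$$|\hat f^i(v)-f^i(v)|\le\eta f^i(v)\quad\text{for all } v. \tag{7}$$
Initially $y^i=\hat f^i$. After each update, process the layers $i=1,\dots,L$ in order. In layer $i$, first bring $\hat f^i$ up to date. Then *reset* $y^i(v)$ to $\hat f^i(v)$ wherever $|y^i(v)-\hat f^i(v)|>\gamma\hat f^i(v)$. Only changed entries of $\hat f^i$ need this test.

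The *size* of a reset is the absolute change in $y^i(v)$. It always exceeds $\gamma\epsilon/n$.

**Lemma 5.1.** *After layer $i$ is processed, $y^i\le\frac32\pi$. The output $y^L$ has multiplicative error $\alpha$. The total size of all resets is $O(L^2H\Lambda)$.*

*Proof.* After processing, $y^i$ lies between $(1-3\gamma)f^i$ and $(1+3\gamma)f^i$. Let $\pi^{(i)}=\epsilon\sum_{j\le i}\rho^jx^j$. By induction,
$$(1-3\gamma)^i\pi^{(i)}\le y^i\le(1+3\gamma)^i\pi^{(i)}.$$
We have $(1+3\gamma)^L\le1+\alpha/2$ and $(1-3\gamma)^L\ge1-\alpha/4$. Also, $0\le\pi(v)-\pi^{(L)}(v)\le\rho^{L+1}\le\alpha\pi(v)/4$. The first two claims follow.

Consider a reset of $y^i(v)$ from $a$ to $a'$, of size $\sigma>\gamma a'$. Then $a+a'\le3\sigma/\gamma$. Each of $a,a'$ was equal to $\hat f^i(v)$ when it was assigned, and (7) gives $|\hat f^i-f^i|\le2\eta\hat f^i$. So, between the two assignments, $f^i(v)$ changed by at least
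$$\sigma-2\eta(a+a')\ge(1-\epsilon)\sigma=\rho\sigma.$$
Let $V_i$ be the total size of the resets in layer $i$. We have shown that $\rho V_i\le\sum_t\|f^i_t-f^i_{t-1}\|_1$. Moreover,
$$f^i_t-f^i_{t-1}=\rho\,(y^{i-1}_t-y^{i-1}_{t-1})P_t+\rho\,y^{i-1}_{t-1}(P_t-P_{t-1}). \tag{8}$$
Together with (2) and $y^{i-1}\le\frac32\bar\pi$, this gives $V_i\le V_{i-1}+3H\Lambda$. Since $V_0=0$, the last claim follows. ∎

### 5.2 Maintaining Incoming Weights

A reset at $u$ affects all out-neighbors of $u$, and we cannot afford to visit them. We use a data structure for an edge-weighted graph, initially without edges, that supports three operations:

- $\mathrm{Insert}(e,w)$ adds the edge $e$ with weight $w>0$. Its *mass* is $w$.
- $\mathrm{Delete}(e)$ removes $e$. Its mass is 0.
- $\mathrm{Set}(u,w)$ gives weight $w>0$ to every out-edge of $u$. Its mass is $w\deg(u)$.

Let $z(v)$ be the total weight of the edges entering $v$.

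**Lemma 5.2.** *Let $n^{-O(1)}\le\xi\le1/4$. A randomized data structure explicitly maintains a vector $\hat z\ge0$ under $Q\le n^{O(1)}$ adaptively chosen operations of total mass $W$. With high probability, it takes time $(n+Q+nW)\operatorname{poly}(\xi^{-1}\log n)$, and after each operation*
$$|\hat z(v)-z(v)|\le2\xi\,(z(v)+1/n)\qquad\text{for every } v \text{ with } z(v)\le2.$$

*Proof.* **Items and blocks.** Partition the edges into *items*, each with a common tail and a common weight. Insert creates an item with one edge, and Delete removes an edge from its item. Set destroys the items of $u$ and creates one that contains all its out-edges. Keep the out-edges of each vertex in a balanced search tree ordered by insertion time. Each item is an interval in this tree, so creating it or finding its $j$-th edge takes time $O(\log n)$.

Group the items into *blocks*, which occupy $B=O(\log n)$ slots in the manner of a binary counter. For each new item, find the lowest free slot. Build a block there from the new item and all surviving items in lower slots, and free those slots. An item takes part in at most $B$ builds. Once built, a block only loses edges.

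**Estimates within a block.** Let $\theta_j=(1+\xi)^j\xi/(nB)$ for $0\le j\le J$, where $J$ is the first index with $\theta_J\ge3$. Let $A=C\xi^{-2}\ln n$ for a large constant $C$. When a block is built, each of its edges $e$ receives $Aw(e)/\theta_j$ *tokens* of level $j$. This number is rounded at random to an adjacent integer, without bias and independently for all $e$ and $j$. An edge loses its tokens when it leaves the block.

The block's *flag* $(j,v)$ is up if its edges entering $v$ hold at least $A$ tokens of level $j$. The block's estimate for $v$ is the largest $\theta_j$ whose flag is up, or 0 if there is none. We let $\hat z(v)$ be the sum of these estimates over all blocks. Changed entries of $\hat z$ are reported in sorted order. Thus the output depends on the random choices only through the flags.

**Adaptivity.** Let $z'(v)$ be the weight entering $v$ within a given block. Call the flag $(j,v)$ *correct* if, at all times, it is up when $z'(v)>(1+\xi)\theta_j$ and down when $z'(v)<(1-\xi)\theta_j$.

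Fix a flag, identifying its block by the order of creation. Fix all randomness, including the adversary's, except the coins that round the tokens counted by this flag. Consider the run in which the flag is forced to stay up. This run does not depend on the remaining coins, so it defines a fixed decreasing sequence of sets of edges entering $v$ in the block.

By Chernoff bounds, both of the following hold with probability $1-2e^{-\Omega(\xi^2A)}$:

- The last set of weight above $(1+\xi)\theta_j$, if there is one, holds at least $A$ tokens.
- The first set of weight below $(1-\xi)\theta_j$, if there is one, holds fewer than $A$ tokens.

The real run receives the same operations as the forced run, up to and including the first operation after which the flag is down. So the flag does not go down while $z'(v)>(1+\xi)\theta_j$, and it is down by the time $z'(v)<(1-\xi)\theta_j$. From then on, it stays down and $z'(v)$ can only decrease. Hence the flag is correct. There are polynomially many flags, so with high probability all of them are correct.

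**Accuracy.** Suppose that $z(v)\le2$. Then flag $(J,v)$ is down in every block. If a block's estimate is $\theta_j$, then $(1-\xi)\theta_j\le z'(v)\le(1+\xi)^2\theta_j$. If it is 0, then $z'(v)\le2\theta_0$. In both cases the error is at most $2\xi z'(v)+2\theta_0$. Summing over at most $B$ blocks gives the stated bound.

**Running time.** To generate the level-$j$ tokens of an item of weight $w$, scan its edges if $Aw/\theta_j\ge1$. Otherwise, move between the selected edges by geometrically distributed jumps. Store the tokens, indexed by item and by edge, and the nonzero counters in search trees. Each token, and each pair of an item and a level, then costs $\operatorname{poly}(\xi^{-1}\log n)$ to create and to remove.

Conditioned on the past, a block of total weight $w'$ receives $O(JAw'/\theta_0+\log n)$ tokens with high probability, by a Chernoff bound. The weights of all blocks at the times they are built sum to at most $BW$. The time bound follows. ∎

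### 5.3 Proof of the Upper Bound in Theorem 1.3

Let $\xi=\epsilon\eta/5$. Each vertex stores an approximate out-degree $\tilde d(u)$. It is initially exact, and is refreshed to $\deg(u)$ whenever $|\deg(u)-\tilde d(u)|>\xi\tilde d(u)$.

For each layer $i$, run an independent copy of Lemma 5.2 in which the out-edges of $u$ have weight $y^{i-1}(u)/\tilde d(u)$. Each edge update causes one Insert or Delete. Each refresh of $\tilde d(u)$ or reset of $y^{i-1}(u)$ causes one Set. The number of operations is always polynomial, and the rest of the algorithm counts as part of this copy's adaptive adversary. Put $\hat f^i=\frac\epsilon n\mathbf 1+\rho\hat z$.

**Correctness.** We prove (7) by induction over time and layers. Once the operations for layer $i$ are complete, $z$ lies between $(1-\xi)y^{i-1}P$ and $(1+\xi)y^{i-1}P$. Since $y^{i-1}\le\frac32\pi$, every $z(v)$ is at most 2. Lemma 5.2 gives
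$$|\hat f^i(v)-f^i(v)|\le5\xi\rho\,(y^{i-1}P)(v)+2\xi/n\le\eta f^i(v).$$

**Running time.** We count the operations in one layer.

- The initial edges and the updates cause $O(m)$ operations. The initial mass is $O(1)$. Inserting an edge of rank $l$ at $u$ has mass $O(\bar\pi(u)/l)$, for a total of $O(H\Lambda)$.
- By monotonicity, each $\tilde d(u)$ is refreshed $O(\xi^{-1}\log n)$ times. Each refresh has mass $O(\bar\pi(u))$.
- A reset of size $\sigma$ causes an operation of mass $O(\sigma/\gamma)$, and $\sigma>\gamma\epsilon/n$. By Lemma 5.1, there are $\tilde O(n\Lambda)$ such operations, of total mass $\tilde O(\Lambda)$.

So $Q=\tilde O(m+n\Lambda)$ and $W=\tilde O(\Lambda)$. By Lemma 5.2, the $L$ layers take total time $\tilde O(m+n\Lambda)$. ∎

## 6 Multiplicative Approximation in Graphs of Bounded Out-Degree

We first improve the bound on $\Lambda$. The weighted use of Hölder's inequality below follows classical proofs of the Hardy and Carleman inequalities [HLP52]. The splitting rule in Lemma 3.4 is its equality case.

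**Lemma 6.1.** *If all out-degrees are at most $\Delta$, then $\Lambda=O(n^{1-1/q^*}\log n)$.*

*Proof.* Take any $q>1$ with $\rho^q\Psi(q)\le1$, and let $g_l=l^{q'}-(l-1)^{q'}$. For $a_1,\dots,a_d\ge0$, Hölder's inequality gives
$$\sum_{l\le d}a_l\le\Big(\sum_{l\le d}g_l^{1-q}a_l^q\Big)^{1/q}\Big(\sum_{l\le d}g_l\Big)^{1/q'}=d\,\Big(\sum_{l\le d}g_l^{1-q}a_l^q\Big)^{1/q}.$$
Let $M_i(u,v)=\max_tP_t^i(u,v)$, and let $u_l$ be the head of the out-edge of $u$ with rank $l$. If $\deg_t(u)=d$, then $P_t^{i+1}(u,v)=\frac1d\sum_{l\le d}P_t^i(u_l,v)$. Hence
$$M_{i+1}(u,v)^q\le\sum_{l\le D_u}g_l^{1-q}M_i(u_l,v)^q.$$
By induction, $\sum_vM_i(u,v)^q\le\Psi(q)^i$ for every $u$. Since $\bar x^i\le\frac1n\sum_uM_i(u,\cdot)$, we obtain
$$\rho^i\|\bar x^i\|_1\le n^{1-1/q}\big(\rho^q\Psi(q)\big)^{i/q}\le n^{1-1/q}.$$
Take the infimum over these $q$ and apply (3). ∎

*Proof of the upper bound in Theorem 1.4.* Run the algorithm of Section 5.1 with $\hat f^i=f^i$, maintained exactly by (8). This is deterministic. Initialization costs $O(nL)$, an update costs $O(\Delta L)$, and a reset costs $O(\Delta)$. It remains to count the resets.

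Give a change of absolute value $\sigma$ the *charge* $(n\sigma)^\beta$. Let $\Phi_i$ be the total charge of the resets in layer $i$. Equation (8) splits the changes of $f^i$ into increments to single entries, of two kinds.

- A reset of $y^{i-1}(u)$ of size $\sigma$ causes $d=\deg(u)$ increments of absolute value $\rho\sigma/d$. Their total charge is $d^{1-\beta}\rho^\beta(n\sigma)^\beta$. This is at most $(n\sigma)^\beta$, because $\Delta^{1-\beta}\rho^\beta=1$.
- Each of the at most $\Delta$ updates at $u$ causes at most $\Delta$ increments, each of absolute value at most $\frac32\bar\pi(u)$.

The size of a reset of $y^i(v)$ is at most the sum of the absolute increments to $f^i(v)$ since $y^i(v)$ was last assigned. The function $\sigma\mapsto\sigma^\beta$ is subadditive and concave, so
$$\Phi_i\le\Phi_{i-1}+\Delta^2\sum_u\big(\tfrac32n\bar\pi(u)\big)^\beta\le\Phi_{i-1}+O(n\Lambda^\beta).$$
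We have $\Phi_0=0$, and every reset has charge at least $(\gamma\epsilon)^\beta$. There are therefore $\tilde O(n\Lambda^\beta)$ resets in total. By Lemma 6.1, this is $\tilde O(n^\nu)$. ∎
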